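\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}
\newcommand{\psum}{\sideset{}{'}\sum}

\title{Statistical accuracy of polycrystalline RVEs:\\ a central limit theorem and a sharp bias exponent for periodic Laguerre tessellations with prescribed volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the statistical error of the periodic representative volume elements (RVEs) that are generated from random seeds by semi-discrete optimal transport and Lloyd regularisation. We allow any dimension $d\ge2$, any fixed number of Lloyd steps, and any grain volume distribution with finite positive and negative moments, such as the log-normal distribution. We prove that the average of a smooth shape descriptor over $n$ grains converges to an infinite-volume value, that its bias is at most $n^{-1+o(1)}$, and that its fluctuations are asymptotically Gaussian on the scale $n^{-1/2}$. Both exponents are optimal. The proof rests on a deterministic estimate: two grains at distance $r$ interact with strength at most $n^{o(1)}r^{-d}$.
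\end{abstract}

\section{Introduction}
Laguerre tessellations with cells of prescribed volumes are a standard model of polycrystalline metals and foams. The algorithm of \cite{BKRS}, in the fast periodic form given by Bourne, Pearce and Roper \cite{BPR}, starts from $n$ random seeds. It alternates $K$ times between moving the seeds to the centroids of their cells and solving an optimal transport problem that imposes the volumes. To use the output as an RVE is to assume that it reproduces the statistics of an infinite material, up to an error that can be estimated \cite{Kanit}. This error has a random part and a systematic part, and the purpose of periodic boundary conditions is to keep the systematic part small. Here we determine the order of both parts for statistics of grain shape.

For Voronoi tessellations, and for Laguerre tessellations with independent weights, central limit theorems rely on the fact that a cell is determined by nearby seeds \cite{BGH,PY}. This fails when the volumes are prescribed. The weights then solve a discrete Monge--Amp\`ere equation, and inserting one grain deforms all the others. The deformation at distance $r$ is of order $r^{-d}$, which is not integrable.

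The closest earlier work concerns a single transport problem with equal volumes. Huesmann and Sturm \cite{HS} constructed the infinite-volume optimal allocation for $d\ge3$. Goldman, Huesmann and Otto \cite{GHO} developed a large-scale regularity theory and raised the question of how the solution depends on distant seeds. Fluctuation results are available for the averaged displacement \cite{GH} and for the transport cost \cite{Feng,FM}. The energy after a Lloyd step is estimated in \cite{MSS}. We know of no central limit theorem or bias estimate for the shapes of the cells, even with equal volumes and no regularisation. Our bias estimate is a geometric counterpart of the result of \cite{CJOX} on homogenised coefficients of periodised Gaussian media.

\paragraph{Outline of the paper}
Section \ref{sec:OT} contains the deterministic theory. Its starting point is that the Hessian computed in \cite{BPR} is the two-point finite volume Laplacian \cite{EGH} of the tessellation. We prove second-order estimates for this operator that need no separation of the seeds. In Section \ref{sec:RVE} we follow the insertion of one or two grains through all the steps of the algorithm. In Section \ref{sec:stat} we deduce the limit theorem and show that its exponents cannot be improved.

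\paragraph{Summary of main contributions}
\begin{itemize}
\item Theorem \ref{thm:main}: There is a random convex body $Z$, the typical grain of the infinite material, such that the average $F_n$ of any shape descriptor $f$ (Definition \ref{def:f}) over the RVE satisfies
\[
|\EE F_n-\EE f(Z)|\le n^{-1+o(1)},\qquad \sqrt n\,\big(F_n-\EE f(Z)\big)\Rightarrow\mathcal N(0,\sigma^2),\qquad n\Var F_n\to\sigma^2 .
\]
So the systematic error of a periodic RVE is essentially the square of the scale of its random error.
\item Theorem \ref{thm:two}: We bound the effect of inserting one grain, and the interaction between two inserted grains, for any well-distributed input.
\end{itemize}

\section{Periodic semi-discrete optimal transport}\label{sec:OT}

\subsection{Notation}
\paragraph{Periodic domain}
Let $d\ge2$, $\Lambda=L\mathbb Z^d$, $V=[-L/2,L/2)^d$ and $|x|_\Lambda=\operatorname{dist}(x,\Lambda)$. We regard periodic point sets and tessellations as objects in $\RR^d$, so cells are not cut by $\partial V$. A primed sum runs over one period. Balls $B(x,r)$ are closed.

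\paragraph{Asymptotic notation}
We consider sequences of problems with $L\to\infty$. We write $A\prec B$, or $A=\tO(B)$, if $|A|\le L^{o(1)}B$ uniformly in all other variables. By a diagonal argument, the statement `$D\prec1$ implies $A\prec B$' means that for every $\delta>0$ there is $\delta'>0$ such that $D\le L^{\delta'}$ implies $|A|\le L^\delta B$ for large $L$. The kernel
\[
\gamma(x)=(1+|x|_\Lambda)^{-d}
\]
satisfies $L^{-d}\prec\gamma$ and, for fixed $\beta>0$ and all $r>0$,
\begin{equation}\label{eq:gamma}
\int_V\gamma\prec1,\qquad \int_V\gamma(x-y)\gamma(y)^\beta\dd y\prec\gamma(x)^{\min(\beta,1)},\qquad r^{-d}\int_{B(x,r)}\gamma\prec\gamma(x).
\end{equation}

\paragraph{Laguerre tessellations}
A locally finite family of distinct seeds $y_i$ with weights $w_i$ generates the cells $P_i=\{x:|x-y_i|^2-w_i\le|x-y_j|^2-w_j\ \forall j\}$. Equivalently, $P_i=\bigcap_{j\ne i}\{h_{ij}\le0\}$, where
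\[
h_{ij}(x)=\frac{(2x-y_i-y_j)\cdot(y_j-y_i)+w_j-w_i}{2|y_j-y_i|}
\]
is the signed distance to the bisector. Adding $p\cdot y_j$ to every $w_j$ translates all cells by $-p/2$. Let $c_i$ be the centroid of $P_i$, let $F_{ij}=P_i\cap P_j$, and define
\[
a_{ij}=\frac{\mathcal H^{d-1}(F_{ij})}{2|y_i-y_j|},\qquad (Hv)_i=\sum_{j\ne i}a_{ij}(v_i-v_j).
\]
Where the cells have positive volume, $H$ is the derivative of the volumes with respect to the weights \cite[Theorem 2.4]{BPR}. By the divergence theorem, $H$ annihilates affine functions of the seeds. For $\Lambda$-periodic seeds and volumes $m_i>0$ with $\sum'm_i=L^d$, there is a unique tessellation with periodic weights and $|P_i|=m_i$. It is given by the optimal transport map on the torus.

\paragraph{Regular tessellations}
A tessellation is \emph{$D$-regular in $\Omega$} if
\begin{itemize}
\item every ball of radius $D$ contains a seed,
\item $|w_i-w_j|\le D|y_i-y_j|$ for all $i,j$,
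\item $|P_i|\ge1/D$ whenever $y_i\in\Omega$.
\end{itemize}
We omit $\Omega$ if it is $\RR^d$. We always assume $1\le D\prec1$, and we are free to increase $D$.

If $x\in P_i$ and $t=|x-y_i|$, comparison with a seed in $B(x,D)$ gives $t^2\le D^2+D(t+D)$. This and a direct computation show that
\begin{equation}\label{eq:local}
P_i\subset B(y_i,2D),\qquad h_{ij}\le\tfrac12(7D-|y_i-y_j|)\ \text{ on }B(y_i,3D).
\end{equation}
For seeds in $\Omega$ we conclude the following. There are $\tO(1)$ of them in each unit ball, and $\sum_ja_{ij}|y_i-y_j|\prec1$. The width of $P_i$ is at least $c(d)D^{-d}$, so $P_i$ contains an \emph{inner ball} $B(c_i,\beta_0)$ with $1/\beta_0\prec1$. In particular the centroids are $\beta_0$-separated, although the seeds may be arbitrarily close.

Conversely, suppose that all cells are non-empty and $P_i\subset B(y_i,D)$. Evaluating at a point of $P_i$ gives $w_j-w_i\le|y_i-y_j|(2D+|y_i-y_j|)$. By chaining, $w$ is $CD$-Lipschitz.

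\subsection{The size of the cells}
Let $p_t$ be the periodic heat kernel and $G_r=\int_{r^2}^\infty(p_t-L^{-d})\dd t$, so that $-\operatorname{div}\nabla G_r=p_{r^2}-L^{-d}$. For $L\ge2$ and $r\ge1$, the standard heat kernel bounds give
\begin{equation}\label{eq:G}
\int_V\sup_{B(x,r)}|\nabla^2G_r|\dd x\le C\log L,\qquad \int_V\sup_{B(x,r)}|\nabla^3G_r|\dd x\le\frac Cr .
\end{equation}
Also $\nabla G_1$ and $\nabla^2G_1$ are bounded by $C$ in $L^\infty$ and by $C\sqrt{\log L}$ in $L^2(V)$. The next lemma is a global variant of the linearisation results of \cite{GHO}.

\begin{lemma}\label{lem:size}
Consider a periodic tessellation and let $\nu=\sum'|P_i|\delta_{y_i}$. If $s\ge1$ and $\|\nabla G_s*\nu\|_\infty\le s$, then $P_i\subset B(y_i,Cs)$ for all $i$, where $C=C(d)$.
\end{lemma}
\begin{proof}
Let $T=y_i$ on $P_i$ and $A=\|T-\mathrm{id}\|_\infty<\infty$. For $r\ge\max(A,s)$, Taylor expand
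\[
\nabla G_r*\nu(x_0)=\int_V\big[\nabla G_r(x_0-T(x))-\nabla G_r(x_0-x)\big]\dd x .
\]
Since $T-\mathrm{id}$ is the gradient of a periodic function, the linear term equals $p_{r^2}*(T-\mathrm{id})(x_0)$. The left-hand side is at most $s$ by the semigroup property. Hence \eqref{eq:G} gives
\begin{equation}\label{eq:lin}
\|p_{r^2}*(T-\mathrm{id})\|_\infty\le s+CA^2/r .
\end{equation}
Suppose that $s/A\to0$ along a sequence. Rescale and translate so that $A=1$ and the origin lies in a cell whose seed has norm $1$. The periodic extensions of $\nu$ are locally uniformly bounded, and $p_{s^2}*\nu-1=-\operatorname{div}(\nabla G_s*\nu)\to0$ in distributions. Thus they converge vaguely to Lebesgue measure.

Along a subsequence the convex potentials of $T$ converge locally uniformly to a convex function $u$. We have $|\nabla u-\mathrm{id}|\le1$, and $\nabla u$ preserves Lebesgue measure. So the Legendre transform $u^*$ is an entire Alexandrov solution of $\det\nabla^2u^*=1$. By the J\"orgens--Calabi--Pogorelov theorem \cite[Chapter 4]{Figalli}, every such solution is a quadratic polynomial. Therefore $\nabla u=\mathrm{id}+b$, and $|b|=1$ by convergence of subgradients at the origin. But \eqref{eq:lin} gives $|b|\le C/r$ for every $r\ge1$, a contradiction.
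\end{proof}

\subsection{Regularity of the cells}
\begin{lemma}\label{lem:path}
Suppose that a tessellation is $D$-regular in $B(y_i,300D)$ and $0<|y_i-y_j|\le200D$. Then $i$ and $j$ are joined by a path of $\tO(1)$ seeds, all within $4D$ of the segment $[y_i,y_j]$, whose edges $ll'$ satisfy $1/a_{ll'}\prec|y_i-y_j|$.
\end{lemma}
\begin{proof}
Choose $x\in B(c_i,\beta_0/2)$ and $x'\in B(c_j,\beta_0/2)$ independently and uniformly. Given $x$, the direction $e$ of $x'-x$ has density $\tO(1)$ on the sphere. There are $\tO(1)$ facets that $[x,x']$ can meet, each at distance at least $\beta_0/2$ from $x$. The probability of meeting a facet $F$ is therefore $\tO(\mathcal H^{d-1}(F))$. The probability that its unit normal satisfies $|n_F\cdot e|\le t$ is $\tO(t)$.

So, for some $t$ with $1/t\prec1$, there is a segment that avoids the $(d-2)$-faces and crosses only facets with $\mathcal H^{d-1}(F)\ge t$ and $|n_F\cdot e|\ge t$. For consecutive cells $l,l'$ along it, $(y_{l'}-y_l)\cdot e\ge t|y_{l'}-y_l|$. The left-hand sides add up to $(y_j-y_i)\cdot e$. Hence $|y_{l'}-y_l|\le|y_i-y_j|/t$, as required.
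\end{proof}

Next we describe the neighbourhood of a cell in a translation-invariant way. Put
\[
N_i=\{j:|y_j-y_i|\le100D\},\quad z_i=2(c_i-y_i),\quad y_{ij}=y_j-y_i,\quad w_{ij}=w_j-w_i+z_i\cdot y_{ij}.
\]
The \emph{local state} at $i$ is $\theta_i=(y_{ij},w_{ij})_{j\in N_i}$. Let $P_j(\theta)$ be the $j$th cell generated by a family $\theta$ of seeds and weights indexed by $N_i$. Then $P_j(\theta_i)=P_j-c_i$ if $|y_{ij}|\le50D$. For a function $v$ on $N_i$ let
\[
\Lip_i(v)=\max_{j\ne l\in N_i}\frac{|v_j-v_l|}{|y_j-y_l|},\qquad [v]_i=\min_{p\in\RR^d}\Lip_i\big((v_j-p\cdot y_j)_j\big).
\]
We use $\Lip_i$ as the norm on families whose $i$th entry is zero. We call a function of $\theta$ \emph{tame} if its derivative is bounded and Lipschitz, with constants $\tO(1)$.

\begin{lemma}\label{lem:tame}
For a $D$-regular tessellation there is $\varepsilon_0$, with $1/\varepsilon_0\prec1$, such that the following holds on the ball $\Lip_i(\theta-\theta_i)\le\varepsilon_0$ whenever $|y_{ij}|\le20D$. The map $\theta\mapsto P_j(\theta)$ is $\tO(1)$-Lipschitz in the Hausdorff metric. If $|\varphi|+|\nabla\varphi|\prec1$ on $B(0,100D)$, then $J(\theta)=\int_{P_j(\theta)}\varphi$ is tame. In particular the volume and centroid of $P_j(\theta)$ are tame.
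\end{lemma}
\begin{proof}
The function $h_{jl}$ is homogeneous of degree zero in the pair $(y_l-y_j,w_l-w_j)$, and $w_l-w_j\prec|y_l-y_j|$. So its first and second derivatives with respect to $\theta$ are $\tO(1)$ on $B(0,100D)$. Let $\theta,\theta'$ be at distance $\varepsilon$ and let $|y_{il}|\le50D$. By convexity, each of $P_l(\theta)$, $P_l(\theta')$ lies in the dilate of the other by $1+\tO(\varepsilon)$ about the centre of the inner ball. This gives the Hausdorff estimate for these cells. For small $\varepsilon_0$ they all keep inner balls of radius $\beta_0/2$. By \eqref{eq:local}, the cells with $|y_{il}|>50D$ stay at distance at least $D/2$ from $P_j(\theta)$.

Two constraints cannot define the same facet of $P_j(\theta)$. Indeed, the three seeds would be collinear and the middle cell would have empty interior. Therefore the usual formula for the derivative applies (cf.~\cite{GKL}):
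\[
J'(\theta)=-\sum_l\int_{F_{jl}(\theta)}\varphi\,\partial_\theta h_{jl}\dd\mathcal H^{d-1}.
\]
In particular $J'\prec1$.

It remains to compare $F_{jl}(\theta)$ with $F_{jl}(\theta')$. Let $x\in F_{jl}(\theta)$ be at distance at least $A\varepsilon$ from the relative boundary of this facet. Taking convex hulls with the two inner balls shows that $P_j(\theta)\cup P_l(\theta)$ contains $B(x,2t)$, where $t=cA\varepsilon\beta_0/D$. Choose $A\prec1$ large, and decrease $\varepsilon_0$ so that $t<D/4$. By the Hausdorff estimate, no cell of $\theta'$ other than $j$ and $l$ meets $B(x,t)$. The projection of $x$ onto the new bisector lies in this ball, and hence in $F_{jl}(\theta')$.

Thus, after removing a set of area $\tO(\varepsilon)$, each of the two facets projects into the other. The projections move points by $\tO(\varepsilon)$ and have Jacobian $1+\tO(\varepsilon)$. It follows that $J'(\theta)-J'(\theta')\prec\varepsilon$.
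\end{proof}

\subsection{Estimates for the Hessian}
Fix $i$, and write $B_r=B(y_i,r)$ and $\|v\|_r^2=r^{-d}\sum_{y_j\in B_r}v_j^2$. The next proof is an iteration over scales in the manner of \cite{AL}.

\begin{lemma}\label{lem:schauder}
Let $10^4D\le R\le L$. Let $H$ be the operator of a tessellation that is $D$-regular in $B_R$, or an average of such operators with the same seeds. If $|Hv|\le\varepsilon$ at the seeds in $B_R$, then
\[
[v]_i+R^{-2}|v_i|\prec\varepsilon+R^{-2}\|v\|_R .
\]
\end{lemma}
\begin{proof}
Step 1: We show that $v$ is almost harmonic. Let $10^4D\le r\le R$ and $A=\|v\|_r+\varepsilon r^2$. Test the equation with $\chi^2v$, where $\chi$ is a cut-off between $B_{r/2}$ and $B_{3r/4}$, and use
\[
(v_j-v_l)(\chi_j^2v_j-\chi_l^2v_l)=(\chi_jv_j-\chi_lv_l)^2-v_jv_l(\chi_j-\chi_l)^2 .
\]
This gives $\sum_{y_j,y_l\in B_{r/2}}a_{jl}(v_j-v_l)^2\prec r^{d-2}A^2$. Let $g(x)$ be the oscillation of $v$ over the seeds in $B(x,10D)$. Applying Lemma \ref{lem:path} to each tessellation and averaging, we obtain
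\begin{equation}\label{eq:osc}
\int_{B_{r/3}}g^2\prec r^{d-2}A^2 .
\end{equation}
Let $\bar v$ be the average over the tessellations of $\sum_jv_j\mathbf 1_{P_j}$, and let $\psi\in C_c^2(B_{r/4})$. On $F_{jl}$ the normal derivative of $\psi$ is $(\psi(y_l)-\psi(y_j))/|y_l-y_j|+\tO(\|\nabla^2\psi\|_\infty)$. Integration by parts on each cell gives
\begin{equation}\label{eq:cons}
\int\bar v\operatorname{div}\nabla\psi=-2\sum_j\psi(y_j)(Hv)_j+\tO\Big(\|\nabla^2\psi\|_\infty\int_{B_{r/3}}g\Big)\prec\|\nabla^2\psi\|_\infty\,r^d\Big(\varepsilon r^2+\frac Ar\Big).
\end{equation}

Step 2: We pass to a smaller scale. Let $\eta_s$ be a radial mollifier supported in $B(0,s)$, with $D\le s\le r/8$. Solving the radial equation shows that $\eta_{r/8}-\eta_s=\operatorname{div}\nabla\psi$, where $\psi$ is supported in $B(0,r/8)$ and $|\nabla^2\psi|\le Cs^{-d}$. By \eqref{eq:cons},
\[
\eta_{r/8}*\bar v-\eta_s*\bar v\prec(r/s)^d(\varepsilon r^2+A/r)\quad\text{on }B_{r/8}.
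\]
Summing oscillations along segments and using \eqref{eq:osc} gives
\[
\sum_{y_j\in B_{r/8}}|v_j-\eta_s*\bar v(y_j)|^2\prec s^2r^{d-2}A^2 .
\]
Let $\ell$ be the first-order Taylor polynomial of $\eta_{r/8}*\bar v$ at $y_i$. Then $\ell(y_i)\prec\|v\|_r$, and the second derivatives of $\eta_{r/8}*\bar v$ are $\tO(A/r^2)$ on $B_{r/8}$. Fix $\delta>0$, and put $\tau=L^{-\delta}$ and $s=\tau^{2+d/2}r$. With $C_1=d(2+d/2)+2$, the estimates above give
\[
(\tau r)^{-2}\|v-\ell\|_{\tau r}\prec r^{-2}\|v\|_r+\tau^{-C_1}\varepsilon\qquad\text{if }r\ge\tau^{-C_1}.
\]

Step 3: We iterate, which is possible since $H\ell=0$. Put $X=\varepsilon+R^{-2}\|v\|_R$. After at most $1/\delta$ steps we reach a radius $r\in[10^4D,\tau^{-C_1}]$ and an affine function $\ell$ such that $u=v-\ell$ satisfies
\[
\max_{y_j\in B_r}|u_j|+R^{-2}|\ell(y_i)|\prec\tau^{-C}X,\qquad C=C(d).
\]
Now test the equation with $\chi\mathbf 1_{\{u>t\}}$:
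\[
\sum_{u_j>t\ge u_l}\chi_ja_{jl}(u_j-u_l)\le\sum_j\chi_j|(Hu)_j|+\sum_{j,l}a_{jl}|\chi_j-\chi_l||u_j-u_l|\prec\tau^{-C}X .
\]
As $t$ is arbitrary, $a_{jl}|u_j-u_l|\prec\tau^{-C}X$ for each edge in $B_{r/2}$. Lemma \ref{lem:path}, averaged over the tessellations, then gives $\Lip_i(u)\prec\tau^{-C}X$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:green}
For a periodic $D$-regular tessellation and periodic $v$,
\[
[v]_i\prec\psum_j\gamma(y_i-y_j)\,|(Hv)_j| .
\]
\end{lemma}
\begin{proof}
Let $N$ be the number of seeds per period, so that $1/N\prec L^{-d}$. Let $\Gamma$ be a periodic solution of $H\Gamma=\mathbf 1_{\{j\}}-1/N$. Since $\sum'(Hv)_j=0$, it suffices to prove that $[\Gamma]_i\prec\gamma(y_i-y_j)$. Summing the equation over a superlevel set shows that $a_{ll'}|\Gamma_l-\Gamma_{l'}|\le1$ for every edge. So $[\Gamma]_i\prec1$ by Lemma \ref{lem:path}, and we may assume that $R:=|y_i-y_j|_\Lambda/(4d)\ge10^4D$.

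Let $\zeta$ be periodic and supported in $B_R+\Lambda$, with $\sum'\zeta_l=0$ and $\sum'\zeta_l^2=1$. Solve $Hu=\zeta$ with $\sum'u_l=0$. Then $\sum'\zeta_l\Gamma_l=u_j$. Let $\mathcal E=\sum'u_l\zeta_l$ be the Dirichlet energy of $u$. By Lemma \ref{lem:path}, the Poincar\'e inequality holds on balls of radius $r\ge R$ with constant $\tO(r^2)$, and on the torus with constant $\tO(L^2)$. It gives $\mathcal E\prec R^2$.

It also shows that the means of $u$ over $B(y_j,r)$ and $B(y_j,2r)$ differ by $\tO(r^{1-d/2}R)$. Summing over $O(\log L)$ scales, we find that the root mean square of $u$ on $B(y_j,R)$ is $\tO(R^{2-d/2})$. Since $Hu=0$ on this ball, Lemma \ref{lem:schauder} gives $u_j\prec R^{2-d/2}$. By duality, $\|\Gamma-c\|_R\prec R^{2-d}$ for a constant $c$. A second application of Lemma \ref{lem:schauder} gives $[\Gamma]_i\prec R^{-d}$.
\end{proof}

In the next lemma we compare two tessellations. Primes refer to the second one, and $\Delta$ denotes the second minus the first.

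\begin{lemma}\label{lem:stab}
Consider two $D$-regular tessellations and $R\le L$. Let $I$ index the seeds of the first in $B(y_i,R)$. Suppose that $I$ also indexes a set of seeds of the second that includes all those in $B(y_i',R/2)$, and that
\[
|\Delta y_j-\Delta y_l|\le\varepsilon|y_j-y_l|,\qquad\big||P_j'|-|P_j|\big|\le\varepsilon\qquad\forall\,j,l\in I .
\]
There is $\varepsilon_1$, with $1/\varepsilon_1\prec1$, such that if $\varepsilon+1/R\le\varepsilon_1$, then
\[
\Lip_i(\Delta\theta_i)\prec\varepsilon+[\Delta w]_i\prec\varepsilon+1/R .
\]
\end{lemma}
\begin{proof}
The map $y_j\mapsto w_j'$, $j\in I$, is $2D$-Lipschitz. Extend it to a $2D$-Lipschitz function $w''$ on all seeds of the first tessellation. Let $y_j\in B(y_i,R/4)$. The family $(y_{jl},\,w_l'-w_j'+z_j'\cdot y_{jl})_l$ is at distance $\tO(\varepsilon)$ from $\theta_j'$, and by \eqref{eq:local} it generates a translate of the $j$th cell of $(y,w'')$. By Lemma \ref{lem:tame}, that cell has volume $|P_j|+\tO(\varepsilon)$.

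Each cell of $(y,(1-t)w+tw'')$ contains the corresponding Minkowski combination of the cells at $t=0$ and $t=1$. By the Brunn--Minkowski inequality, all these tessellations are $2D$-regular in $B(y_i,R/4)$. Let $\bar H$ be the average of their operators over $t\in[0,1]$. Then $\bar H(w''-w)\prec\varepsilon$ in this ball, where $w''-w$ has oscillation $\tO(R)$. Lemma \ref{lem:schauder} gives the second inequality.

For the first inequality, note that
\begin{equation}\label{eq:dw}
\Delta w_{ij}=\Delta w_j-\Delta w_i+\Delta z_i\cdot y_{ij}+z_i'\cdot\Delta y_{ij}.
\end{equation}
Hence there is $p\prec1$ such that $(y_{ij}',\,w_{ij}'+p\cdot y_{ij}')_j$ is at distance $\tO(\varepsilon+[\Delta w]_i)$ from $\theta_i$. The $i$th cells of these two families have centroids $-p/2$ and $0$. Lemma \ref{lem:tame} gives $p\prec\varepsilon+[\Delta w]_i$, which completes the proof.
\end{proof}

\section{RVEs of polycrystalline materials}\label{sec:RVE}
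We recall the algorithm of \cite[Section 4]{BPR}, with the transport problems solved exactly. The integer $K\ge1$ is fixed.

\paragraph{Input} A configuration $\omega$ of $N$ distinct points $x_i\in V$ with marks $M_i>0$, extended periodically. The target volumes are $m_i=L^dM_i/\sum'M_j$.

\paragraph{Initialisation} Let $y_i^{(1)}$ be the centroid of the periodic Voronoi cell of $x_i$. We also allow the choice $y_i^{(1)}=x_i$, which for $K=1$ gives the tessellations of \cite[Section 5]{BPR}.

\paragraph{Iteration step} For $k=1,\dots,K$, let $\{P_i^{(k)}\}$ be the periodic Laguerre tessellation with seeds $y_i^{(k)}$ and volumes $m_i$. Let $y_i^{(k+1)}$ be the centroid of $P_i^{(k)}$.

\paragraph{Output} The grains $\lambda P_i^{(K)}$, where the factor $\lambda=N^{1/d}/L$ makes the mean grain volume equal to $1$.

\begin{definition}\label{def:f}
A \emph{shape descriptor} is a function of a convex body $P$, with centroid $c$, of the form
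\[
f(P)=\Phi\Big(|P|,\int_P\varphi(x-c)\dd x\Big).
\]
Here $\varphi:\RR^d\to\RR^l$ and $\Phi:(0,\infty)\times\RR^l\to\RR$ are $C^2$. We require $\varphi(x)$ and $\Phi(m,u)$, together with their first and second derivatives, to be bounded by polynomials in $|x|$ and in $m+1/m+|u|$ respectively.
\end{definition}

Examples are the entries and the determinant of the inertia tensor, the quantisation energy $\int_P|x-c|^2$, and its scale-invariant version $|P|^{-1-2/d}\int_P|x-c|^2$, which measures roundness. We write
\[
f_i=f(\lambda P_i^{(K)}),\qquad S(\omega)=\psum_if_i,\qquad S(\emptyset)=0 .
\]
Note that $S$ does not change when the box and the points are dilated together. We write $\omega+a$ for the configuration with an additional marked point at $a$, and $\Delta_aS(\omega)=S(\omega+a)-S(\omega)$. The same notation is used for any quantity attached to the grains of $\omega$.

\begin{definition}
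A configuration is \emph{$D$-good} if $N/L^d$ and all the marks lie in $[1/D,D]$, and $|\sum'M_i\nabla G_1(x-x_i)|\le D$ for all $x$. It is \emph{good} if this holds with $D\prec1$.
\end{definition}

Since $\nabla G_1$ is bounded, adding or removing $J\le L^d/(2D)$ points with marks in $[1/D,D]$ turns a $D$-good configuration into a $CJD$-good one.

\begin{lemma}\label{lem:good}
If $\omega$ is good, then all $K$ tessellations are $\tO(1)$-regular and $y_i^{(k)}-x_i\prec1$.
\end{lemma}
\begin{proof}
We have $1/m_i\prec1$. By Lemma \ref{lem:size}, the cells with seeds $x_i$ and volumes $m_i$ lie within $\tO(1)$ of their seeds. The same is then true of the Voronoi cells, so $y_i^{(1)}-x_i\prec1$. Suppose that $y_i^{(k)}-x_i\prec1$. Then $\nu=\sum'm_i\delta_{y_i^{(k)}}$ is the image of Lebesgue measure on the torus under a map that moves points by at most some $s\prec1$. By \eqref{eq:G}, $|\nabla G_s*\nu|\le Cs\log L$. Lemma \ref{lem:size}, with $Cs\log L$ in place of $s$, shows that $P_i^{(k)}$ lies within $\tO(1)$ of $x_i$. This gives regularity and completes the induction.
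\end{proof}

From now on we suppress the index $k$. By Lemma \ref{lem:tame}, $f_i$ is a tame function of $(\theta_i,\lambda)$ at step $K$. The normalisation of the volumes has only a small effect:
\begin{equation}\label{eq:mass}
\Delta_am_i,\ \Delta_a\lambda\prec L^{-d},\qquad\Delta_a\Delta_bm_i,\ \Delta_a\Delta_b\lambda\prec L^{-2d}.
\end{equation}
The \emph{core} of $a$ is $B(a,\rho_0)+\Lambda$, where $\rho_0\prec1$ is a sufficiently large radius. We may increase $\rho_0$ finitely many times.

\begin{lemma}\label{lem:one}
Let $\omega$ and $\omega+a$ be good. At every step, $\Lip_i(\Delta_a\theta_i)\prec\gamma(x_i-a)$ for $i$ outside the core of $a$. Moreover, for all grains $i,j$ of $\omega$ with $|x_i-x_j|\prec1$,
\begin{equation}\label{eq:one}
\Delta_ay_{ij},\ \ \Delta_aw_{ij},\ \ \Delta_a(z_j-z_i),\ \ \Delta_af_i\ \prec\ \gamma(x_i-a).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_a$ and $\gamma_i=\gamma(x_i-a)$. We use induction on the step, with the hypothesis that $\Lip_i(\Delta y)\prec\gamma_i$ outside the core. At the first step $\Delta y=0$ there.

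Put $e_i=\Lip_i(\Delta\theta_i)$ outside the core and $e_i=1$ inside. By chaining and \eqref{eq:mass}, Lemma \ref{lem:stab} applies outside the core with $R=|x_i-a|_\Lambda/(4d)$ and $\varepsilon\prec\gamma_i$. It gives
\begin{equation}\label{eq:e}
e_i\prec\gamma_i+[\Delta w]_i\prec\gamma_i^{1/d}.
\end{equation}
In particular we may assume that $e_i\le\varepsilon_0$ outside the core. Taylor expansion of the volume of cell $i$, together with \eqref{eq:dw} and \eqref{eq:mass}, then gives $(H\Delta w)_i\prec\gamma_i+e_i^2$.

On $B(a,4\rho_0)$ the function $\Delta w$ has oscillation $\tO(1)$, and outside the core its local Lipschitz constants are $\tO(1)$. Using a cut-off, replace it by a periodic function that is constant on $B(a,2\rho_0)$ and unchanged outside $B(a,3\rho_0)+\Lambda$. The new function satisfies the same bound on $H$ at every seed. By Lemma \ref{lem:green} and \eqref{eq:e},
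\[
e_i\prec\gamma_i+\psum_j\gamma(x_i-x_j)(\gamma_j+e_j^2).
\]
By \eqref{eq:gamma}, this improves a bound $e_i\prec\gamma_i^\beta$ to $e_i\prec\gamma_i^{\min(2\beta,1)}$. Starting from $\beta=1/d$, we reach $e_i\prec\gamma_i$ in finitely many rounds.

Lemma \ref{lem:tame} now gives $\Delta(c_j-c_i)\prec\gamma_i$ and \eqref{eq:one} for $i$ outside the core and $|y_{ij}|\le20D$. Inside the core all these quantities are $\tO(1)$, which is enough. Since $D$ can be increased, the estimates hold whenever $|x_i-x_j|\prec1$. The centroids are $\beta_0$-separated, so the induction hypothesis holds at the next step.
\end{proof}

\begin{theorem}\label{thm:two}
Let $f$ be a shape descriptor. For every $\delta>0$ there are $\delta'>0$ and $L_0$ such that, if $L\ge L_0$ and the configurations $\omega$, $\omega+a$, $\omega+b$, $\omega+a+b$ are $L^{\delta'}$-good, then
\[
|\Delta_aS(\omega)|\le L^\delta,\qquad|\Delta_a\Delta_bS(\omega)|\le\frac{L^\delta}{(1+|a-b|_\Lambda)^d}.
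\]
\end{theorem}
\begin{proof}
It suffices to prove $\Delta_aS\prec1$ and $\Delta_a\Delta_bS\prec\gamma(a-b)$ for good configurations. The first estimate follows by summing \eqref{eq:one}. It implies the second when $|a-b|_\Lambda\le100\rho_0$, so we assume that the cores are further apart than this.

Write $\Delta^2=\Delta_a\Delta_b$. Quantities with no argument, including $H$, refer to $\omega$. Put
\[
\kappa_i=\gamma(x_i-a)\gamma(x_i-b),\qquad\text{so that}\qquad\psum_i\kappa_i\prec\gamma(a-b).
\]
Let $E_i=\Lip_i(\Delta^2y)$ outside the cores and $E_i=0$ inside. We use induction on the step, with the hypothesis $\sum'E_i\prec\gamma(a-b)$. At the first step $E_i=0$.

Step 1: Taylor expansion. Outside the cores, the four local states lie in the ball of Lemma \ref{lem:tame}. For tame $J$ we claim that
\begin{equation}\label{eq:taylor}
\Delta^2J(\theta_i)=J'(\theta_i)\,\Delta^2\theta_i+\tO(\kappa_i).
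\end{equation}
By symmetry, suppose that $\gamma(x_i-b)\le\gamma(x_i-a)$. The two increments $\Delta_b\theta_i$, at $\omega$ and at $\omega+a$, have norm $\tO(\gamma(x_i-b))$ by Lemma \ref{lem:one}. Along both of them $J'=J'(\theta_i)+\tO(\gamma(x_i-a))$. This proves the claim.

To turn \eqref{eq:taylor} into an equation for a single periodic function, we use the product rule
\begin{equation}\label{eq:product}
\Delta^2w_{ij}=\Delta^2w_j-\Delta^2w_i+\Delta^2z_i\cdot y_{ij}+\hat z_i\cdot\Delta^2y_{ij}+U^b_i\cdot(\Xi^a_j-\Xi^a_i)+U^a_i\cdot(\Xi^b_j-\Xi^b_i),
\end{equation}
where
\[
\hat z=z(\omega+a+b),\quad\Xi^a=\Delta_ay(\omega),\quad\Xi^b=\Delta_by(\omega),\quad U^a=\Delta_az(\omega+b),\quad U^b=\Delta_bz(\omega+a).
\]
The last two terms in \eqref{eq:product} need not be $\tO(\kappa_i)$, because \eqref{eq:one} controls only the increments of $U^a$ and $U^b$.

Step 2: We absorb these two terms by means of a paraproduct, as in \cite{Bony}. Let $U=U^b$ and $\Xi=\Xi^a$, extended to be constant on each cell of $\omega$. By \eqref{eq:one}, chaining and \eqref{eq:gamma}, their mean oscillations on $B(x,s)$, $1\le s\le CL$, are $\tO(s\gamma(x-b))$ and $\tO(s\gamma(x-a))$ respectively. For dyadic $s\in[1,L]$ put $U^s=\eta_s*U$ and $\Xi^s=\eta_s*\Xi$. For the largest such $s$, let $\Xi^{2s}$ be the mean $\bar\Xi$ of $\Xi$ over $V$. Then, for $m=0,1,2$ and within distance $\tO(1)$ of $y_i$,
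\begin{equation}\label{eq:LP}
\nabla^m(U^s-U_i)\prec s^{1-m}\gamma(x_i-b),\qquad\nabla^m(\Xi^s-\Xi^{2s})\prec s^{1-m}\gamma(x_i-a).
\end{equation}
Define the periodic function
\[
\Pi_j=U^1(y_j)\cdot\big(\Xi_j-\Xi^1(y_j)\big)+\sum_sU^s(y_j)\cdot(\Xi^s-\Xi^{2s})(y_j).
\]
The difference $\Pi_j-U_i\cdot(\Xi_j-\bar\Xi)$ is given by the same formula with every $U^s$ replaced by $U^s-U_i$. By \eqref{eq:LP}, each of the $O(\log L)$ terms of the sum then has second derivatives $\tO(\kappa_i)$ near $y_i$. The first term has size $\tO(\kappa_i)$. Outside the cores its Lipschitz constant is also $\tO(\kappa_i)$, since $\Lip_i(\Xi)\prec\gamma(x_i-a)$ there.

Define $\widetilde\Pi$ in the same way from $U^a$ and $\Xi^b$, and put $u=\Delta^2w+\Pi+\widetilde\Pi$. By \eqref{eq:product}, for each $i$ there is $p_i\in\RR^d$ such that
\begin{equation}\label{eq:u}
u_j-u_i-p_i\cdot y_{ij}=\Delta^2w_{ij}-\hat z_i\cdot\Delta^2y_{ij}+r_{ij}.
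\end{equation}
Here $r_{ij}\prec\kappa_i$ whenever $y_{ij}\prec1$, and $\Lip_i(r_{i\,\cdot})\prec\kappa_i$ if $i$ is outside the cores.

Step 3: We estimate $u$. Apply \eqref{eq:taylor} to the volume of cell $i$. With \eqref{eq:mass} and \eqref{eq:u}, this gives
\begin{equation}\label{eq:Hu}
(Hu)_i\prec\kappa_i+E_i
\end{equation}
outside the cores.

On $B(a,5\rho_0)$ we have $\gamma(x_i-b)\prec\kappa_i$, so there we can estimate each second difference by two differences $\Delta_b$. By \eqref{eq:one} and \eqref{eq:u}, $u$ is within $\tO(\kappa_i)$ of a single affine function $\ell$ on this ball. On the part of $B(a,4\rho_0)$ outside the core we also have $\Lip_i(\Delta^2\theta_i)\prec\kappa_i$, and therefore $[u]_i\prec\kappa_i$. Since the seeds are $D$-dense, these two facts give $\Lip_i(u-\ell)\prec\kappa_i$ there.

Use a cut-off to replace $u$ by $\ell$ on $B(a,2\rho_0)$, and do the same at $b$. The modified function satisfies \eqref{eq:Hu} at every seed. Lemma \ref{lem:green} and the induction hypothesis show that the sum of $[u]_i$ over the grains of one period outside the cores is $\tO(\gamma(a-b))$.

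Step 4: Conclusion. Let $i$ be outside the cores. By \eqref{eq:u}, there is $p\in\RR^d$ such that $\Delta^2\theta_i$ is at distance $\tO([u]_i+\kappa_i+E_i)$ from $(0,p\cdot y_{ij})_j$. Apply \eqref{eq:taylor} to the centroid of cell $i$. It vanishes at all four states, and its derivative in the direction $(0,p\cdot y_{ij})_j$ is $-p/2$. Hence $p$ satisfies the same bound, and
\[
\Lip_i(\Delta^2\theta_i)\prec[u]_i+\kappa_i+E_i .
\]
By \eqref{eq:taylor}, the right-hand side also bounds $\Delta^2(c_j-c_i)$ for $|y_{ij}|\le20D$. Chaining and the separation of the centroids give the induction hypothesis at the next step.

At step $K$ the same bound holds for $\Delta^2f_i$, by \eqref{eq:taylor} and \eqref{eq:mass}. So the grains outside the cores contribute $\tO(\gamma(a-b))$ to $\Delta^2S$. There remain $\tO(1)$ grains, including the two new ones. Each of them contributes $\tO(\gamma(a-b))$, by \eqref{eq:one} applied to the more distant of the two insertions.
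\end{proof}

\section{Statistics of random RVEs}\label{sec:stat}
Let $M>0$ be a random variable with
\begin{equation}\label{eq:M}
\EE M=1,\qquad\EE M^p<\infty\quad\forall\,p\in\RR .
\end{equation}
This includes single phase, random dual phase and log-normal microstructures. Marks are independent copies of $M$ unless stated otherwise. Let $S^{(m)}$ be the value of $S$ for $m$ independent uniform points. Its law does not depend on $L$. The quantity of interest is
\[
F_n=S^{(n)}/n .
\]
Let $S_L$ be the value of $S$ for a Poisson process of unit intensity on $V$. Second differences are a classical tool for normal approximation of Poisson functionals \cite{LPS}. Here they will also control the bias and the limit of the variance. We refer to \cite{LP} for the Mecke formula, the chaos expansion and the derivative of an expectation with respect to the intensity.

We write $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$. An event is \emph{overwhelming} if its complement has probability $O(L^{-p})$ for every $p$. Since each cell lies in a translate of $\overline V$, $|S|$ is bounded by a polynomial in $\sum'(M_i+1/M_i)$. Complements of overwhelming events can therefore be ignored in all the moment estimates below.

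\begin{lemma}\label{lem:random}
Let $\omega$ consist of $m\in[L^d/3,3L^d]$ independent uniform points. Alternatively, let it be a disjoint union of boundedly many marked Poisson processes, possibly dependent on each other, whose intensities add up to Lebesgue measure. Then, for every $\delta>0$, it is overwhelming that $\omega$ is $L^\delta$-good. Consequently, for every $p$,
\begin{equation}\label{eq:moments}
\|\Delta_aS(\omega)\|_p\prec1,\qquad\|\Delta_a\Delta_bS(\omega)\|_p\prec\gamma(a-b).
\end{equation}
This remains true after adding boundedly many points whose marks have the law of $M$.
\end{lemma}
\begin{proof}
The conditions on $N$ and the marks follow from \eqref{eq:M} and Markov's inequality. The sum $W(x)=\sum'M_i\nabla G_1(x-x_i)$ has mean zero. Rosenthal's inequality, applied separately to each centred component, gives $\|W(x)\|_p+\|\nabla W(x)\|_p\le C_p\sqrt{\log L}$. By Sobolev embedding on unit cubes, $\EE\sup|W|^p\le C_pL^d(\log L)^{p/2}$ for $p>d$. Markov's inequality proves the first claim, and Theorem \ref{thm:two} gives the rest.
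\end{proof}

\begin{lemma}\label{lem:typical}
There is a random convex body $Z$ such that $L^{-d}\EE S_L\to\EE f(Z)$ for every shape descriptor $f$.
\end{lemma}
\begin{proof}
Take a marked Poisson process on $\RR^d$, add a point at the origin with mark $M_0$, and restrict to $V$. Let $Z_L$ be the output grain of the added point, translated so that its centroid is $0$. By the Mecke formula, $L^{-d}\EE S_L=\EE f(Z_L)$.

Let $L\le L'\le2L$. For every $\delta>0$ it is overwhelming that both inputs are $L^\delta$-good, and that their factors $\lambda$ and the target volumes of their common points differ by at most $L^{\delta-1}$. The seeds $y^{(1)}$ then agree in $B(0,L/4)$. Apply Lemmas \ref{lem:stab} and \ref{lem:tame} at each of the $K$ steps, with $\varepsilon\prec1/L$, on balls whose radii shrink by a constant factor at each step. The separation of the centroids and chaining give the hypothesis for the following step.

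We find that the Hausdorff distance between $Z_L$ and $Z_{L'}$, and the difference $f(Z_L)-f(Z_{L'})$, are $\tO(1/L)$ in $L^1(\mathbb P)$. Hence $Z_L$ converges in probability to a compact convex set $Z$ of volume $M_0>0$, and $f(Z_L)\to f(Z)$ in $L^1(\mathbb P)$.
\end{proof}

Next we compare the periods $L$ and $qL$, where $q\ge1$ is a fixed integer. Let $\delta'$ correspond to $\delta=1/10$ in Theorem \ref{thm:two}. Fix $\alpha>0$ with $2d\alpha<\min(\delta',1/10)$, and put $r=L/\lceil L^{1-\alpha}\rceil$. Divide both tori into \emph{blocks}, which are translates of $Q=[0,r)^d$. Let $g_q(\zeta)$ be the conditional expectation of $S_{qL}-\EE S_{qL}$ given that the configuration in $Q$ is $\zeta$. We regard $g_q$ as a function of a Poisson sample $\zeta$. The interpolation in the next proof is in the spirit of the Gaussian one in \cite{CJOX}.

\begin{lemma}\label{lem:blocks}
Let $\zeta_B$ denote the configuration in the block $B$, translated to $Q$. Then
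\begin{gather}
\Big\|S_{qL}-\EE S_{qL}-\sum_Bg_q(\zeta_B)\Big\|_2\prec L^{d/2}r^{-1/2},\qquad\|g_1\|_3\le CL^{1/5},\label{eq:add}\\
|\EE S_{qL}-q^d\,\EE S_L|+\|g_q-g_1\|_2\prec1 .\label{eq:periods}
\end{gather}
\end{lemma}
\begin{proof}
Step 1: The chaos kernels of $S_{qL}-\EE S_{qL}-\sum_Bg_q(\zeta_B)$ are those of $S_{qL}$, restricted to tuples that do not lie in a single block. Its second moment is therefore at most the integral of $\EE|\Delta_a\Delta_bS_{qL}|^2$ over pairs $a,b$ in different blocks. By \eqref{eq:moments} this is
\[
\tO\Big(L^d\int_{\RR^d}\frac{|x|}{r}\,(1+|x|)^{-2d}\dd x\Big)=\tO(L^d/r).
\]

It is overwhelming that a block contains at most $2r^d$ points. If we resample boundedly many blocks one point at a time, then by the choice of $\alpha$ it is overwhelming that all intermediate configurations are $L^{\delta'}$-good. In particular, Theorem \ref{thm:two} gives $\|g_1\|_3\le Cr^dL^{1/10}$. This proves \eqref{eq:add}.

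Step 2: Let $E=L\{0,\dots,q-1\}^d$. For $t\in[0,1]$ define a configuration $\omega_t$ on the large torus as follows. Each block $Q+e$, $e\in E$, contains a copy of the same sample $\zeta$. On the rest of the torus, superpose an $L$-periodic Poisson process of intensity $1-t$ and an independent $qL$-periodic Poisson process of intensity $t$. Lemma \ref{lem:random} applies to $\omega_t$.

Put $\Psi(t)=\EE[S(\omega_t)\,|\,\zeta]$. The tessellations are unique, so an $L$-periodic input has an $L$-periodic output. Hence
\[
\Psi(0)=q^d\big(\EE S_L+g_1(\zeta)\big).
\]
Differentiating with respect to the two intensities gives
\[
\Psi'(t)=\int_{[0,L)^d\setminus Q}\EE\Big[\sum_{e\in E}\Delta_{x+e}S(\omega_t)-\big(S(\omega_t\cup(x+E))-S(\omega_t)\big)\,\Big|\,\zeta\Big]\dd x,
\]
where the points of $x+E$ share one random mark. By telescoping, the expression in square brackets is a sum of fewer than $q^{2d}$ second differences between points at distance at least $L$. By \eqref{eq:moments}, $\|\Psi'(t)\|_2\prec L^d\cdot L^{-d}=1$.

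Step 3: In $\omega_1$, replace the copies of $\zeta$ by independent samples. This gives a Poisson process $\omega^*$. Let $\omega^*_e$ be obtained from $\omega^*$ by restoring $\zeta$ in the block $Q+e$ only. The quantity
\[
S(\omega_1)-S(\omega^*)-\sum_{e\in E}\big(S(\omega_e^*)-S(\omega^*)\big)
\]
is, on an overwhelming event, a signed sum of $O(r^{2d})$ second differences between points at distance at least $L/2$. As in Step 1, it is bounded by $Cr^{2d}L^{1/10-d}\le1$. Conditioning on $\zeta$ and using translation invariance, we get
\[
\|\Psi(1)-\EE S_{qL}-q^dg_q(\zeta)\|_2\le C .
\]
Together with Step 2, this gives $\|\EE S_{qL}-q^d\EE S_L+q^d(g_q-g_1)\|_2\prec1$. Since $g_q-g_1$ has mean zero, \eqref{eq:periods} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $K\ge1$, and let $M$ satisfy \eqref{eq:M}. Generate a periodic RVE from $n$ independent uniform points with independent marks distributed as $M$, using either initialisation. There is a random convex body $Z$ such that, for every shape descriptor $f$, the average $F_n$ of $f$ over the $n$ grains has the following properties.
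\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $C$ such that
\[
|\EE F_n-\EE f(Z)|\le Cn^{-1+\delta}.
\]
\item[(ii)] The limit $\sigma^2=\lim_{n\to\infty}n\Var F_n$ exists in $[0,\infty)$, and
\[
\sqrt n\,\big(F_n-\EE f(Z)\big)\Rightarrow\mathcal N(0,\sigma^2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z$ be as in Lemma \ref{lem:typical}. Subtracting a constant from $f$, we may assume that $\EE f(Z)=0$.

Step 1: The bias. By \eqref{eq:periods} with $q=2$, the values of $L^{-d}\EE S_L$ at $L$ and $2L$ differ by $\tO(L^{-d})$. Summing over dyadic multiples of $L$ and using Lemma \ref{lem:typical} gives $\EE S_L\prec1$.

Let $L^d=n$ and $b_m=\EE S^{(m)}$. Averaging \eqref{eq:moments} over $a$ and $b$ shows that $b_{m+2}-2b_{m+1}+b_m\prec1/n$ for $m\in[n/2,2n]$. If $N$ is Poisson with mean $n$, then $\EE S_L=\EE b_N$. The linear term in the expansion of $b_N$ about $n$ has mean zero, and $\Var N=n$. Hence $\EE b_N-b_n\prec1$. Thus $b_n\prec1$, which is (i).

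Step 2: Changing the number of grains. Construct all the $S^{(m)}$ from one sequence of marked points $X_1,X_2,\dots$ in $V$. We claim that
\begin{equation}\label{eq:number}
\|S^{(m+J)}-S^{(m)}\|_2^2\prec J\qquad\text{if }L^d/2\le m<m+J\le2L^d .
\end{equation}
The mean is $\tO(1)$ by Step 1. For the variance we use the Efron--Stein inequality. Each of the $J$ new points contributes $\tO(1)$. Replacing an old point $X_i$ by $X_i'$ changes $S^{(m+J)}-S^{(m)}$ by $2J$ second differences. By Theorem \ref{thm:two} and Lemma \ref{lem:random}, it is overwhelming that their sum is at most
\[
L^\delta\sum_{j=m+1}^{m+J}\big(\gamma(X_i-X_j)+\gamma(X_i'-X_j)\big)
\]
for any fixed $\delta>0$. So each old point contributes $\tO(JL^{-d}+J^2L^{-2d})$, and \eqref{eq:number} follows. Conditioning on the Poisson numbers of points, we obtain couplings with
\begin{equation}\label{eq:couple}
\|S_L-S^{(n)}\|_2\prec n^{1/4}\ \text{ if }L^d=n,\qquad\|S_L-S_{L'}\|_2\prec L^{(d-1)/2}\ \text{ if }|L-L'|=O(1).
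\end{equation}

Step 3: The variance. Put $\sigma_L=L^{-d/2}(\Var S_L)^{1/2}$. The blocks are independent, so \eqref{eq:add} gives $\sigma_{qL}-r^{-d/2}\|g_q\|_2\prec r^{-1/2}$. By \eqref{eq:periods},
\[
\sigma_{qL}-\sigma_L\prec L^{-\alpha/2}\qquad\text{for each fixed }q .
\]
Therefore $\sigma_*(L)=\lim_j\sigma_{2^jL}$ exists and is finite, $\sigma_L-\sigma_*(L)\prec L^{-\alpha/2}$, and $\sigma_*(qL)=\sigma_*(L)$ for every integer $q\ge1$.

We claim that $\sigma_*$ is constant. Given $L$ and $L'$, choose integers $q_j$ with $|q_jL'-2^jL|\le L'$. By \eqref{eq:couple}, as $j\to\infty$,
\[
\sigma_*(L')=\sigma_*(q_jL')=\sigma_{q_jL'}+o(1)=\sigma_{2^jL}+o(1)\to\sigma_*(L).
\]
Call the constant $\sigma$. Then $\sigma_L\to\sigma$, and \eqref{eq:couple} gives $n\Var F_n\to\sigma^2$.

Step 4: The central limit theorem. Let $L^d=n$. By Step 1, \eqref{eq:add} and \eqref{eq:couple},
\[
\Big\|\sqrt n\,F_n-L^{-d/2}\sum_Bg_1(\zeta_B)\Big\|_2\to0 .
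\]
The summands $L^{-d/2}g_1(\zeta_B)$ are independent and centred, and their total variance tends to $\sigma^2$. The sum of their third absolute moments is at most $CL^{3/5-d/2}$, which tends to zero. Lyapunov's theorem completes the proof.
\end{proof}

\begin{example}
The exponents in Theorem \ref{thm:main} are attained. Take $f(P)=|P|^2$ and a log-normal $M$ with $\EE M^2=s>1$. Then $F_n=n\sum M_i^2/(\sum M_i)^2$ and $\EE f(Z)=s$. Since $\EE M^3=s^3$, Taylor expansion gives
\[
\EE F_n-s=-\frac{s(s-1)(2s-1)}{n}+o\Big(\frac1n\Big),\qquad\sigma^2=\Var(M^2-2sM)>0 .
\]
On the other hand $\sigma$ can vanish, as it does for $f(P)=|P|$. We do not characterise the descriptors for which this happens.
\end{example}

\begin{remark}
By Theorem \ref{thm:main}, the mean of $F_n$ over $J$ independent RVEs has root mean square error $O((Jn)^{-1/2}+n^{-1+\delta})$. For $J\le n^{1-2\delta}$, this is of the same order as the bound for a single RVE with $Jn$ grains. The theorem does not cover non-smooth statistics such as the number of facets, or homogenised moduli, and its constants are not uniform in $K$.
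\end{remark}

\end{document}
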